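# Limits on Improving Gaussian Objective Perturbation under Structured Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the differentially private ADMM of Ryu and Kim, an agent protects its gradient by adding Gaussian noise to the objective of a constrained quadratic subproblem. We ask how much more accurate any other feasible release can be, if it must be $(\epsilon,\delta)$-private for all gradients within Euclidean distance $\Delta$ of each other. Suppose that the feasible set has a formulation of size $N$, with auxiliary variables allowed, whose semidefinite blocks have order at most $d$. Linear and second-order cone constraints give $d=2$. For $\epsilon\le c/\sqrt{\ln N}$ and $\delta\le c\epsilon/N^2$, we prove that the worst-case error of every such mechanism is at least that of objective perturbation with noise level $c\Delta/(\epsilon\sqrt{d\ln N})$. Up to a small additive term, the comparison also holds on average over a Gaussian neighborhood of every input. Under somewhat stronger restrictions on the budget, and at the cost of another logarithmic factor, the worst-case bound extends to interactive protocols with a public transcript. In the neighborhood bound, the factor $\sqrt d$ is necessary up to logarithms: under one semidefinite constraint, a polynomial-time private mechanism solves random instances on which Gaussian objective perturbation does asymptotically no better than ignoring the data.

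## 1. Introduction

We study the distributed optimization model

$$
\min_{w\in\mathbb R^n}\ \sum_{p=1}^P f_p(w)\qquad\text{s.t.}\quad w\in\bigcap_{p=1}^P\mathcal W_p, \tag{1.1}
$$

in which the convex function $f_p$ depends on the private data of agent $p$ and the compact convex set $\mathcal W_p$ is public. Ryu and Kim [22] solve (1.1) by a linearized alternating direction method of multipliers (ADMM). They obtain differential privacy (DP) by perturbing the objective of each local subproblem, so that every released point is locally feasible. Their Gaussian noise is calibrated to the Euclidean sensitivity of the gradient alone.

That noise would protect the entire gradient, although only one feasible point is released. A mechanism designed for the constraint set might therefore be much more accurate. We show that, for small privacy budgets, the possible gain is bounded in terms of the formulation of the set. It is only logarithmic for linear and second-order cone formulations, which are the kinds used in both applications of [22]. With a large semidefinite constraint, the gain on random instances can be polynomial.

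### 1.1. Related literature

Objective perturbation was developed for empirical risk minimization in [8, 19]. Talwar, Thakurta, and Zhang [26] bounded its error in terms of the Gaussian width of the feasible set. Lower bounds under approximate DP are known for particular problems, including optimization over a ball [3], principal component analysis [11], and top-$k$ selection [25].

Results that hold for every geometry mostly concern the release of linear queries [15, 18, 20], where the output is an estimate of the query vector. The recent optimality result of Wei, Bienstock, and Polychroniadou [28] compares additive noise distributions by their mean squared error. For optimization, the closest result is that of Hladík and Tětek [16]. In the private-weights model of Sealfon [23], they show that Laplace perturbation is nearly optimal for minimum spanning trees on every graph under pure DP. They leave approximate DP and other feasible sets open. We are not aware of an earlier lower bound under approximate DP that matches the Gaussian width, up to logarithms, for all polytopes with polynomially many facets.

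Our method comes from the theory of extended formulations. A small formulation yields a factorization of the slack function [14, 29]. Truncating the factors and studying their low-degree parts is an established way to prove that certain sets have no small formulation [7, 13, 24]. The Gaussian arguments of Fawzi [13] and of Song and Parrilo [24] are particularly close to Section 3. We use this approach to describe every set that does have a small formulation, and we derive privacy lower bounds from the description.

### 1.2. Contributions

Throughout, a mechanism must be private for every pair of linear coefficients at Euclidean distance at most $\Delta$, and no bound is imposed on the coefficients themselves. The Gaussian mechanism of [22] has this property. Let $N$ and $d$ be the size and order of a formulation (Definition 2.3).

First, for $\epsilon\le c/\sqrt{\ln N}$ and $\delta\le c\epsilon/N^2$, we show that no mechanism for the local subproblem has smaller worst-case error than the mechanism of [22] run with its noise level divided by

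$$
O\big(\sqrt{d\,\ln N\,\ln(1/\delta)}\big).
$$

A corresponding bound, with a small additive term, holds on a Gaussian neighborhood of every input. A small constant $\epsilon$ is also allowed if $\delta$ is quasi-polynomially small in $N$ (Theorem 5.3).

Second, for $\epsilon\le c/\ln N$ and $\delta\le c\epsilon/(PN^2)$, we extend the worst-case bound to protocols for (1.1) that have a public transcript and a feasible output. The numbers of rounds and of local updates are arbitrary (Theorem 5.4). For linear objectives and bounded $d$, this identifies the optimal error, up to logarithms, as $\sqrt P\Delta/\epsilon$ times the Gaussian width of the feasible set.

Third, we show that the factor $\sqrt d$ in the neighborhood bound is necessary up to logarithms. The example is the set of positive semidefinite matrices of unit trace, and the mechanism is one step of inverse iteration (Theorems 6.1 and 6.2).

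### 1.3. Notation and organization of the paper

The letter $g$ denotes a standard Gaussian vector, and $\operatorname{gw}(\mathcal W):=\mathbb E\max_{z\in\mathcal W}\langle g,z\rangle$ is the Gaussian width. The space $\mathbb S^k$ of symmetric matrices carries the Frobenius norm, and $\mathbb S^k_+$ is its positive semidefinite cone. We write $x_F$ for the orthogonal projection of $x$ onto a subspace $F$. The letter $c$ denotes a sufficiently small positive universal constant.

Section 2 fixes the model. Section 3 contains the geometric argument and Section 4 the privacy argument. Section 5 states the lower bounds, Section 6 gives the example, and Section 7 concludes.

## 2. Preliminaries

### 2.1. The local problem

Let $\mathcal W\subset\mathbb R^n$ be compact and convex with diameter $D>0$. After the squares are expanded, the noiseless local update of [22] reads

$$
\min_{z\in\mathcal W}\ \frac\kappa2\|z\|^2-\langle\theta,z\rangle. \tag{2.1}
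$$

In the notation of that paper, $\mathcal W=\mathcal W_p$, $\kappa=1/\eta^t+\rho^t$, and $\theta=z_p^{t,e}/\eta^t+\rho^tw^{t+1}+\lambda_p^t-f_p'(z_p^{t,e})$. Given the earlier iterates, $\theta$ has the same sensitivity as the gradient. We allow any $\kappa\ge0$.

Let $-\phi(\theta)$ be the optimal value of (2.1), and let $z(\theta)$ be its solution of least norm. The function $\phi$ is convex, and $z(\theta)$ is a subgradient of it. The optimality gap of a point and the error of a mechanism $\mathcal A$ with values in $\mathcal W$ are

$$
R(\theta,z):=\phi(\theta)-\langle\theta,z\rangle+\frac\kappa2\|z\|^2,\qquad \operatorname{err}(\mathcal A,\theta):=\mathbb E\,R(\theta,\mathcal A(\theta)).
$$

Gaussian objective perturbation is the mechanism $\mathtt{ObjG}_\sigma(\theta):=z(\theta+\sigma g)$.

Fix a center $\theta_0$ and a scale $\tau>0$, and put $z_0:=z(\theta_0)$. For all $z\in\mathcal W$,

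$$
R(\theta_0+\tau g,z)=R(\theta_0+\tau g,z_0)+R(\theta_0,z)-\tau\langle g,z-z_0\rangle. \tag{2.2}
$$

Define $J(\theta_0,\tau):=\mathbb E\,\phi(\theta_0+\tau g)-\phi(\theta_0)$. Then

$$
\mathbb E\,R(\theta_0+\tau g,z)=J(\theta_0,\tau)+R(\theta_0,z). \tag{2.3}
$$

Thus $J(\theta_0,\tau)$ is the average error, on inputs $\theta_0+\tau g$, of the best answer that ignores the data. We also set $J^*(\tau):=\sup_{\theta_0}J(\theta_0,\tau)$ and $\omega(\tau):=\min\{\tau D,\tau^2/\kappa\}$, with $1/0=\infty$.

**Lemma 2.1.** *The following statements hold.*

1. *$J(\theta_0,t\tau)\le tJ(\theta_0,\tau)$ for $t\in[0,1]$.*
2. *$\operatorname{err}(\mathtt{ObjG}_\sigma,\theta_0)\le J(\theta_0,2\sigma)$.*
3. *$\omega(\tau)/4\le J^*(\tau)\le\tau\operatorname{gw}(\mathcal W)$, with equality on the right if $\kappa=0$.*

*Proof.* The function $\tau\mapsto J(\theta_0,\tau)$ is convex and vanishes at zero, which gives the first statement.

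For $\xi=\sigma g$ and $\hat z=z(\theta_0+\xi)$, the subgradient inequality gives

$$
R(\theta_0,\hat z)=\phi(\theta_0)-\phi(\theta_0+\xi)+\langle\xi,\hat z\rangle\le\phi(\theta_0)-2\phi(\theta_0+\xi)+\phi(\theta_0+2\xi).
$$

The right side has mean $J(\theta_0,2\sigma)-2J(\theta_0,\sigma)$, and $J\ge0$. This gives the second statement.

The upper bound in the third follows from $\phi(\theta_0+y)\le\phi(\theta_0)+\max_{z\in\mathcal W}\langle y,z\rangle$, which is an equality when $\kappa=0$ and $\theta_0=0$. For the lower bound, take a diameter of $\mathcal W$ with midpoint $m$ and unit direction $u$. Put $s=\frac12\min\{D,\tau/\kappa\}$. Using the feasible points $m\pm su$, we obtain

$$
J(\kappa m,\tau)=\mathbb E\max_{z\in\mathcal W}\Big\{\tau\langle g,z-m\rangle-\frac\kappa2\|z-m\|^2\Big\}\ge\tau s\sqrt{2/\pi}-\frac{\kappa s^2}2\ge\frac{\tau s}2=\frac{\omega(\tau)}4.\qquad\square
$$

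### 2.2. Differential privacy

**Definition 2.2.** A mechanism $\mathcal A$ on $\mathbb R^n$ is *$(\epsilon,\delta)$-DP* if

$$
\mathbb P(\mathcal A(\theta)\in\mathcal S)\le e^\epsilon\,\mathbb P(\mathcal A(\theta')\in\mathcal S)+\delta
$$

for all events $\mathcal S$ and all $\theta,\theta'$ with $\|\theta-\theta'\|\le\Delta$.

For $\epsilon<1$, the mechanism $\mathtt{ObjG}_\sigma$ is $(\epsilon,\delta)$-DP [10, 22] at the noise level

$$
\sigma_{\epsilon,\delta}:=\sqrt{2\ln(1.25/\delta)}\,\Delta/\epsilon. \tag{2.4}
$$

Applying Definition 2.2 repeatedly along a segment gives group privacy. For arbitrary $\theta,\theta'$ and $a:=e^{\epsilon(1+\|\theta-\theta'\|/\Delta)}-1$,

$$
\mathbb P(\mathcal A(\theta)\in\mathcal S)\le(1+a)\,\mathbb P(\mathcal A(\theta')\in\mathcal S)+a\delta/\epsilon. \tag{2.5}
$$

### 2.3. Formulations

**Definition 2.3.** A *formulation* of $\mathcal W$ is a representation

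$$
\mathcal W=\{z:\ \text{there is }u\text{ with }(z,u)\in\mathcal L\text{ and }A_m(z,u)\in C_m\text{ for all }m\}.
$$

Here $\mathcal L$ is an affine space and the finitely many maps $A_m$ are affine. Each $C_m$ is either the cone $\mathbb S_+^{d_m}$ or an arbitrary convex subset of $\mathbb R^{d_m-1}$. The *size* and the *order* of the formulation are

$$
N:=2n+\sum_md_m,\qquad d:=\max\{2,\max_md_m\}.
$$

At least one block is needed, so $N\ge3$ and $d\le N$. Auxiliary variables and linear equations are not counted.

A linear inequality is a semidefinite block of order one. A second-order cone constraint $\|x\|\le t$ is equivalent to the existence of $u$ with $\sum_iu_i=t$ and $\left(\begin{smallmatrix}t&x_i\\x_i&u_i\end{smallmatrix}\right)\succeq0$ for all $i$. Hence the box constraints and the power flow relaxation in [22] have order two. Three-dimensional exponential and power cones have order four. Under intersection of sets, sizes at most add and the order is the maximum of the orders.

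## 3. Geometry of sets with small formulations

In this section we show that feasible directions decompose along $N$ subspaces of dimension at most $d$. We first split the optimality gap into one nonnegative term per block, as in the factorization theorems of [14, 29].

**Lemma 3.1.** *Let $\mathcal W$ have a formulation of size $N$ and order $d$. Then $R=\sum_mR_m$ on $\mathbb R^n\times\mathcal W$, where $R_m\ge0$ and, for integers $k_m\le d$ with $\sum_mk_m\le N$, each term has one of two types:*

- *(a) $R_m(\theta,z)=\langle Y_m(\theta),X_m(z)\rangle$ with $Y_m(\theta),X_m(z)\in\mathbb S_+^{k_m}$;*
- *(b) the functions $R_m(\cdot,z)$, $z\in\mathcal W$, span a space of dimension at most $k_m$.*

*All these functions of $\theta$ are Borel measurable and grow at most linearly.*

*Proof.* Put $y:=\theta-\kappa z(\theta)$ and $h(y):=\max_{z\in\mathcal W}\langle y,z\rangle$. Optimality of $z(\theta)$ gives $h(y)=\langle y,z(\theta)\rangle$, and therefore

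$$
R(\theta,z)=\frac\kappa2\sum_{i=1}^n\big(z_i(\theta)-z_i\big)^2+\big(h(y)-\langle y,z\rangle\big). \tag{3.1}
$$

Each square equals $\langle aa^\top,bb^\top\rangle$ with $a=(z_i(\theta),-1)$ and $b=(1,z_i)$. These are $n$ terms of type (a) and order two.

For the remaining term, let $\mathcal F$ be the set of feasible pairs $x=(z,u)$. Choose $x^0$ in its relative interior, and replace $\mathcal L$ by the affine hull of $\mathcal F$.

Consider a semidefinite block. Every $x\in\mathcal F$ satisfies $A_m(x^0)\succeq tA_m(x)$ for some $t>0$. Hence $A_m(x)$ vanishes on $\ker A_m(x^0)$ for all $x\in\mathcal L$, and we compress the block to the range of $A_m(x^0)$. For a block of the other kind, we replace $C_m$ by $A_m(\mathcal F)$. These changes preserve $\mathcal F$ and put every $A_m(x^0)$ in the relative interior of $C_m$.

The sum and chain rules for normal cones [21, Theorems 23.8 and 23.9] now apply at a maximizer of $\langle y,z\rangle$ over $\mathcal F$. They give

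$$
h(y)-\langle y,z\rangle=\sum_m\ell_m(A_m(z,u))\qquad\text{for all }(z,u)\in\mathcal L.
$$

Here $\ell_m$ is affine on the affine hull of $C_m$ and nonnegative on $C_m$. For a semidefinite block, $\ell_m=\langle Y_m,\cdot\rangle$ with $Y_m\succeq0$.

Evaluation at $x^0$ bounds all coefficients of the $\ell_m$ by a constant times $\|y\|$. The admissible tuples $(\ell_m)$ thus form a nonempty compact set whose graph in $y$ is closed, so a Borel selection exists. Finally, fix one feasible $u$ for each $z\in\mathcal W$. Semidefinite blocks give terms of type (a). The other blocks give terms of type (b), because an affine function on $\mathbb R^{d_m-1}$ has $d_m$ coefficients. $\square$

The next lemma is a matrix form of the Gaussian level-one inequality. See [17] for the entropy proof of the scalar inequality on the cube and [4] for related matrix inequalities. We use two facts about symmetric matrices (see [27, Sections 2 and 3] for the second). The first is Klein's inequality: for $Y\succeq0$,

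$$
\operatorname{tr}(YB)\le\operatorname{tr}(Y\ln Y-Y+e^B).
$$

The second follows from Lieb's concavity theorem: for fixed $H$ and random $X$,

$$
\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\ln\mathbb Ee^X).
$$

**Lemma 3.2.** *Let $Y=Y(g)\in\mathbb S^k$ satisfy $0\preceq Y\preceq LI$ and $\mathbb EY\preceq I$, where $L\ge e$. Then*

$$
\sum_{j=1}^n\big\|\mathbb E[g_jY]\big\|^2\le2k\ln L.
$$

*Proof.* Let $H_j:=\mathbb E[g_jY]$, $V:=\sum_jH_j^2$, and $B:=\sum_jg_jH_j-V/2$. Since $\ln\mathbb Ee^{g_jH_j}=H_j^2/2$, applying the second fact once for each $j$ gives $\mathbb E\operatorname{tr}e^B\le k$. Since $\mathbb EY\preceq I$, we have $\mathbb E\operatorname{tr}(YB)\ge\frac12\operatorname{tr}V$. Klein's inequality yields

$$
\tfrac12\operatorname{tr}V\le(\ln L-1)\,\mathbb E\operatorname{tr}Y+k\le k\ln L.\qquad\square
$$

**Theorem 3.3.** *Let $\mathcal W$ have a formulation of size $N$ and order $d$. Fix $\theta_0$ and $\tau>0$, and put*

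$$
\bar R(z):=J(\theta_0,\tau)+R(\theta_0,z),\qquad\Lambda:=8\sqrt{2\ln(24N)}.
$$

*There are subspaces $F_1,\dots,F_N\subset\mathbb R^n$ of dimension at most $d$ such that every $z\in\mathcal W$ has a decomposition*

$$
\tau(z-z_0)=\sum_{i=1}^Nv_i,\qquad v_i\in F_i,\qquad\sum_{i=1}^N\|v_i\|\le\Lambda\bar R(z). \tag{3.2}
$$

*Moreover, $\tau\|z-z_0\|\le3\bar R(z)$.*

For $\kappa=0$ and $\theta_0=0$, the theorem places a translate of $\mathcal W$ inside the convex hull of $N$ balls of dimension at most $d$ and radius $\Lambda\operatorname{gw}(\mathcal W)$.

*Proof.* We evaluate all functions of $\theta$ at $\theta_0+\tau g$ and regard them as functions of $g$. Let $\bar R_m(z):=\mathbb E\,R_m(g,z)$. By (2.3), $\sum_m\bar R_m(z)=\bar R(z)$.

*Step 1: normalization.* For a term of type (a), let $\bar Y:=\mathbb EY_m$. The range of $Y_m$ lies in that of $\bar Y$ almost surely. Replace $Y_m$ by $\bar Y^{-1/2}Y_m\bar Y^{-1/2}$, using the pseudoinverse, and replace $X_m$ by $\bar Y^{1/2}X_m\bar Y^{1/2}$. Then $R_m$ is unchanged almost surely, $\mathbb EY_m\preceq I$, and $\operatorname{tr}X_m(z)=\bar R_m(z)$. Set $U_m:=\operatorname{tr}Y_m$.

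For a term of type (b), consider the functions $R_m(\cdot,z)/\bar R_m(z)$ with $\bar R_m(z)>0$. They are nonnegative, have mean one, and lie in a finite-dimensional subspace of $L^1$. From their compact closure, choose a basis of their span with the largest absolute determinant. By Cramer's rule, all their coordinates in this basis lie in $[-1,1]$. Let $U_m$ be the sum of the basis functions.

In both cases $U_m\ge0$, $\mathbb EU_m\le k_m$, and, for each $z$, almost surely $R_m(g,z)\le U_m(g)\bar R_m(z)$.

*Step 2: truncation.* Let $L:=24N$, and let $\mathcal G$ be the event that both $\sum_mU_m(g)$ and $\sum_mU_m(-g)$ are at most $L$. By symmetry $\mathbb E[g1_{\mathcal G}]=0$, and by Markov's inequality $\mathbb P(\mathcal G^c)\le1/12$. For a unit vector $u$, the Cauchy–Schwarz inequality gives $\mathbb E[\langle u,g\rangle^21_{\mathcal G^c}]\le\sqrt{3/12}$. Hence

$$
\Sigma:=\mathbb E[gg^\top1_{\mathcal G}]\succeq I/2.
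$$

Define $a_m(z):=\mathbb E[g1_{\mathcal G}R_m(g,z)]$. Multiplying (2.2) by $g1_{\mathcal G}$ and taking expectations gives

$$
\tau(z-z_0)=\Sigma^{-1}\sum_m\big(a_m(z_0)-a_m(z)\big). \tag{3.3}
$$

Lemma 3.2 with $k=1$ gives

$$
\|a_m(z)\|\le\sqrt{2\ln L}\,\bar R_m(z). \tag{3.4}
$$

*Step 3: the subspaces.* For type (b), all vectors $a_m(z)$ lie in one subspace of dimension at most $k_m$.

For type (a), write $k=k_m$. We have $a_m(z)=\mathcal TX_m(z)$ for the linear map $\mathcal TX:=\mathbb E[g1_{\mathcal G}\langle Y_m,X\rangle]$ on $\mathbb S^k$. This map has at most $k^2$ nonzero singular values $s_1\ge s_2\ge\cdots$. Lemma 3.2 applied to $1_{\mathcal G}Y_m$ shows that $\sum_js_j^2\le2k\ln L$.

Divide the singular values into consecutive groups of $k$. The corresponding left singular vectors span at most $k$ subspaces $G_1,G_2,\dots$, each of dimension at most $k$. For $i\ge2$, the square of the largest value in group $i$ is at most the mean square of the values in group $i-1$. The Cauchy–Schwarz inequality therefore gives, for $X\succeq0$,

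$$
\sum_{i\ge2}\|(\mathcal TX)_{G_i}\|\le\Big(\sum_{i\ge2}s_{(i-1)k+1}^2\Big)^{1/2}\|X\|\le\sqrt{2\ln L}\,\operatorname{tr}X.
$$

The component in $G_1$ is bounded by (3.4).

For either type, we have split $a_m(z)$ among at most $k_m$ fixed subspaces, with norms summing to at most $2\sqrt{2\ln L}\,\bar R_m(z)$. Let the $F_i$ be the images of all these subspaces under $\Sigma^{-1}$. Then (3.2) follows from (3.3), because $\Sigma^{-1}$ has operator norm at most two and $\bar R(z_0)\le\bar R(z)$.

Finally, (2.2) and $R\ge0$ give $R(g,z_0)+R(\theta_0,z)\ge\tau\max\{0,\langle g,z-z_0\rangle\}$. Taking expectations yields $\bar R(z)\ge\tau\|z-z_0\|/\sqrt{2\pi}$. $\square$

## 4. Privacy analysis

In this section we bound what a private output reveals about a fixed low-dimensional projection of a Gaussian input. Under approximate DP, such a bound fails with a probability proportional to $\delta$, so it can be used for only a limited number of projections at once. Theorem 3.3 shows that $N$ projections suffice.

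### 4.1. A single release

The following estimate is in the spirit of the contraction inequalities for local privacy [9].

**Theorem 4.1.** *Let $\Pi$ be the output, in any measurable space, of an $(\epsilon,\delta)$-DP mechanism on the input $\theta_0+\tau g$. Let $F$ be a subspace of dimension at most $b$, where $b\ge1$. Suppose that*

$$
\alpha:=\epsilon\big(1+\tau\sqrt b/\Delta\big)\le1,
$$

*and put $\mu:=4e^6\alpha$. Then $X:=\mathbb E[g_F\mid\Pi]$ satisfies*

$$
\mathbb E\big[\|X\|1_{\{\|X\|>\mu\}}\big]\le\mu\sqrt b\,\delta/\epsilon,\qquad\mathbb P(\|X\|>\mu)\le\sqrt b\,\delta/\epsilon.
$$

*Proof.* Write $x=g_F$ and $\delta'=\delta/\epsilon$. Let $Q_x$ be the law of $\Pi$ given $x$, obtained by averaging over the orthogonal component of $g$. Inequality (2.5) holds in both directions between $Q_x$ and $Q_0$, with $a(x):=e^{\epsilon(1+\tau\|x\|/\Delta)}-1$. Integrating it over the level sets of the positive and negative parts of a bounded function $f$ gives

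$$
|Q_xf-Q_0f|\le a(x)\big(Q_0|f|+2\delta'\sup|f|\big). \tag{4.1}
$$

With $y:=1+\|x\|/\sqrt b$, we have $a\le e^{\alpha y}-1\le\alpha e^y$. Gaussian concentration [6] gives $\mathbb Ee^{2y}\le e^{4+2/b}\le e^6$. Thus $(\mathbb Ea^2)^{1/2}\le e^3\alpha$.

Let $\mathcal S:=\{\|X\|>\mu\}$, and let $v(\Pi)$ equal $X/\|X\|$ on $\mathcal S$ and zero elsewhere. Since $x$ is centered, (4.1) and the Cauchy–Schwarz inequality give

$$
\mathbb E[\|X\|1_{\mathcal S}]=\mathbb E_x\big[(Q_x-Q_0)\langle x,v\rangle\big]\le e^3\alpha\big(Q_0(\mathcal S)+2\sqrt b\,\delta'\big).
$$

The event $\|x\|\le2\sqrt b$ has probability at least $3/4$, and $1+a\le e^3$ on it. Averaging (2.5) over this event gives $Q_0(\mathcal S)\le e^3\big(\frac43\mathbb P(\mathcal S)+\delta'\big)$. Therefore

$$
\mathbb E[\|X\|1_{\mathcal S}]\le\frac\mu2\big(\mathbb P(\mathcal S)+\sqrt b\,\delta'\big).
$$

Both claims follow from $\mu\,\mathbb P(\mathcal S)\le\mathbb E[\|X\|1_{\mathcal S}]$. $\square$

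### 4.2. The complete transcript

A *protocol* produces a finite sequence of public messages according to a fixed speaking order. A message of agent $p$ depends on its input $\theta_p$, its independent private randomness, and the earlier messages. A server without an input may also speak. The protocol is *$(\epsilon,\delta)$-DP* if its transcript $\Pi$ satisfies Definition 2.2 in each $\theta_p$ when the other inputs are fixed.

**Theorem 4.2.** *Run an $(\epsilon,\delta)$-DP protocol on the inputs $\theta_p=\theta_0/P+\tau g_p$, where the $g_p$ are independent standard Gaussian vectors. Let $F,b,\alpha,\mu$ be as in Theorem 4.1, and put $X_p:=\mathbb E[(g_p)_F\mid\Pi]$. For every $t\ge1$,*

$$
\mathbb P\Big(\Big\|\sum_pX_p\Big\|>8\mu\sqrt{Pt}\Big)\le e^{1-t}+2P\sqrt b\,\delta/\epsilon.
$$

*Proof.* Averaging over the other inputs preserves privacy, so Theorem 4.1 applies to each agent and to any function of the transcript. If $P\le64t$, the claim follows from a union bound and the triangle inequality. Otherwise, put $\lambda:=\sqrt{t/P}/\mu$, so that $\lambda\mu\le1/8$.

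Let $X_p^j$ be the conditional mean after $j$ messages. The agents' pairs of inputs and private randomness are independent given any transcript prefix, since each new message is a function of the prefix and one pair. Thus $X^j=(X_p^j)_p$ is a martingale that starts at zero and changes in at most one component at each step. Define

$$
\Phi(x_1,\dots,x_P):=\exp\Bigg(\sqrt{1+\lambda^2\Big\|\sum_px_p\Big\|^2}-2\lambda^2\sum_p\|x_p\|^2\Bigg).
$$

For $\|x_p\|\le\mu$, we have $\|\nabla_p\ln\Phi\|\le3\lambda/2$ and $\nabla_p^2\ln\Phi\preceq-3\lambda^2I$. Hence $\Phi$ is concave in $x_p$ on this ball.

Let $\nu$ be the first time at which some $\|X_p^j\|$ exceeds $\mu$ or $\Phi(X^j)$ exceeds $e^t$. If neither occurs, let $\nu$ be the final time. Set

$$
\mathcal B_1:=\{\max_p\|X_p^\nu\|>\mu\},\qquad\mathcal B_2:=\{\Phi(X^\nu)>e^t\}\setminus\mathcal B_1.
$$

The stopped transcript is a function of $\Pi$, so Theorem 4.1 applies to $X_p^\nu$. In particular, $\mathbb P(\mathcal B_1)\le P\sqrt b\,\delta/\epsilon$.

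The random variable

$$
M:=\Phi(0)+\sum_{j\le\nu}\big\langle\nabla\Phi(X^{j-1}),X^j-X^{j-1}\big\rangle
$$

has mean $e$. Outside $\mathcal B_1$, concavity gives $M\ge\Phi(X^\nu)\ge0$. On $\mathcal B_1$, the sum is nonnegative before its last increment. That increment is at least $-3\lambda e^t\|X_p^\nu\|$, where $p$ is the last speaker. Theorem 4.1 now gives

$$
e\ge e^t\,\mathbb P(\mathcal B_2)-3\lambda e^tP\mu\sqrt b\,\delta/\epsilon.
$$

Hence $\mathbb P(\mathcal B_1\cup\mathcal B_2)\le e^{1-t}+2P\sqrt b\,\delta/\epsilon$. Outside this union, $\nu$ is the final time and

$$
\lambda\Big\|\sum_pX_p\Big\|\le t+2\lambda^2P\mu^2=3t.
$$

This gives $\|\sum_pX_p\|\le3\mu\sqrt{Pt}$. $\square$

## 5. Error analysis

### 5.1. Assumptions

Throughout this section, $\mathcal W$ has a formulation of size $N$ and order $d$. For one local problem we assume the following.

**Assumption 5.1.** For some integer $r$ with $1\le r\le\ln N$,

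$$
0<\epsilon\le c\sqrt{r/\ln N},\qquad\beta:=N^{r+1}\delta/\epsilon\le2^{-12}.
$$

The choice $r=1$ allows inverse polynomial $\delta$. The choice $r=\lfloor\ln N\rfloor$ allows a small constant $\epsilon$. For protocols we use a different condition.

**Assumption 5.2.** The budget satisfies $0<\epsilon\le c/\ln N$ and $\delta\le c\epsilon/(PN^2)$.

### 5.2. Main results

**Theorem 5.3.** *Suppose that Assumption 5.1 holds and that*

$$
0<\tau\le\frac{c\Delta}{\epsilon\sqrt{d\ln N}}.
$$

*Let $\mathcal A$ be any $(\epsilon,\delta)$-DP mechanism with values in $\mathcal W$. For every $\kappa\ge0$ and every $\theta_0$,*

$$
\mathbb E\operatorname{err}(\mathcal A,\theta_0+\tau g)\ \ge\ \tfrac14J(\theta_0,\tau)-2\sqrt\beta\,\omega(\tau)\ \ge\ \operatorname{err}(\mathtt{ObjG}_{\tau/8},\theta_0)-2\sqrt\beta\,\omega(\tau). \tag{5.1}
$$

*Furthermore,*

$$
\sup_\theta\operatorname{err}(\mathcal A,\theta)\ \ge\ \tfrac18J^*(\tau)\ \ge\ \sup_\theta\operatorname{err}(\mathtt{ObjG}_{\tau/16},\theta). \tag{5.2}
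$$

*Proof.* See Appendix A. $\square$

Comparing the largest admissible $\tau$ with (2.4) gives the factor $O(\sqrt{d\ln N\ln(1/\delta)})$ stated in Section 1.2. For linear and second-order cone formulations with inverse polynomial $\delta$, this factor is $O(\ln N)$.

Inequality (5.1) adapts to the location of $\theta_0$, and hence to the constraints that are active there. By Lemma 2.1, its additive term is at most $8\sqrt\beta\,J^*(\tau)$, which vanishes with $\delta$.

We next return to (1.1), with $\mathcal W=\bigcap_p\mathcal W_p$ and

$$
f_p(w)=\frac{\kappa}{2P}\|w\|^2-\langle\theta_p,w\rangle. \tag{5.3}
$$

The optimality gap of an output $Z\in\mathcal W$ is $R(\sum_p\theta_p,Z)$.

**Theorem 5.4.** *Suppose that Assumption 5.2 holds, and let $\tau:=c\Delta/(\epsilon\sqrt d\,\ln N)$. Every $(\epsilon,\delta)$-DP protocol for (5.3) whose last message is a point $Z\in\mathcal W$ satisfies*

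$$
\sup_{\theta_1,\dots,\theta_P}\mathbb E\,R\Big(\sum_p\theta_p,Z\Big)\ \ge\ \tfrac18J^*(\sqrt P\tau)\ \ge\ \sup_\theta\operatorname{err}\big(\mathtt{ObjG}_{\sqrt P\tau/16},\theta\big). \tag{5.4}
$$

*Proof.* See Appendix B. $\square$

The last quantity in (5.4) is the error of a one-round method. Each agent adds noise of level $\tau/16$ to $\theta_p$, and the server solves the perturbed problem. The theorem applies to the algorithm of [22], followed by a projection onto $\mathcal W$, for any numbers of rounds and local updates that respect the total budget.

**Corollary 5.5.** *Suppose that Assumption 5.2 holds, $\delta>0$, and $\kappa=0$. The optimal worst-case expected gap of an $(\epsilon,\delta)$-DP protocol with output in $\mathcal W$ lies between*

$$
\frac{c}{8\sqrt d\,\ln N}\cdot\frac{\sqrt P\,\Delta\operatorname{gw}(\mathcal W)}{\epsilon}
\qquad\text{and}\qquad
2\sqrt{2\ln(1.25/\delta)}\cdot\frac{\sqrt P\,\Delta\operatorname{gw}(\mathcal W)}{\epsilon}.
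$$

*Proof.* The lower bound follows from (5.4) and Lemma 2.1. For the upper bound, use the one-round method with the noise level (2.4) and apply the same lemma. $\square$

## 6. A semidefinite example

In this section we show that (5.1) must depend polynomially on $d$. Identify $\mathbb R^n$ with $\mathbb S^d$, where $d\ge2$, and let

$$
\mathcal W:=\{Z\in\mathbb S^d_+:\operatorname{tr}Z=1\}.
$$

This formulation has order $d$ and size $N=d^2+2d$.

### 6.1. The mechanism

Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Put $\ell:=\ln(2/\delta)$ and $\gamma:=30\Delta\ell/\epsilon$.

**Algorithm 1** (private inverse iteration). On input $\theta\in\mathbb S^d$:

1. Draw a Laplace variable $\zeta$ of scale $2\Delta/\epsilon$, and set $\lambda:=\lambda_{\max}(\theta)+2\gamma+\zeta$.
2. Draw $\xi\sim\mathcal N(0,I_d)$, and solve $(\lambda I-\theta)v=\xi$.
3. Return $vv^\top/\|v\|^2$.

The linear system is nonsingular almost surely. The fact that a Gaussian sample can protect its covariance matrix is used in [1, 5], and the following proof is a calculation of that kind.

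**Theorem 6.1.** *Algorithm 1 is $(\epsilon,\delta)$-DP on all of $\mathbb S^d$.*

*Proof.* Fix $\theta,\theta'$ with $\|\theta-\theta'\|\le\Delta$. It suffices to show that the log-likelihood ratio of $(\lambda,v)$ is at most $\epsilon$ with probability at least $1-\delta$ under $\theta$.

The variable $\lambda$ contributes at most $\epsilon/2$, because $\lambda_{\max}$ is $1$-Lipschitz. Except with probability $\frac12e^{-15\ell}\le\delta/2$, the matrix $B:=\lambda I-\theta$ satisfies $B\succeq\gamma I$. Condition on such a $\lambda$, and put

$$
K:=(\theta-\theta')B^{-1},\qquad Q:=(I+K)^\top(I+K)-I.
$$

Then $\|K\|\le\Delta/\gamma$ and $\|Q\|\le q:=\epsilon/(10\ell)\le1/10$.

The density of $v$ is $(2\pi)^{-d/2}\det(B)e^{-\|Bv\|^2/2}$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we bound its log-likelihood ratio by

$$
\tfrac12\big(\xi^\top Q\xi-\ln\det(I+Q)\big)\le\tfrac12\big(\xi^\top Q\xi-\operatorname{tr}Q+q^2\big).
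$$

The same scalar inequality gives, for $s=1/(4q)$,

$$
\mathbb Ee^{s(\xi^\top Q\xi-\operatorname{tr}Q)}=e^{-s\operatorname{tr}Q}\det(I-2sQ)^{-1/2}\le e^{1/8}.
$$

Thus $\xi^\top Q\xi-\operatorname{tr}Q\le8q\ell$, except with probability $e^{1/8-2\ell}\le\delta/2$. On this event, $v$ contributes at most $4q\ell+q^2/2\le\epsilon/2$. $\square$

### 6.2. Performance comparison

**Theorem 6.2.** *Let $\mathcal A$ denote Algorithm 1. Let $d\to\infty$, with the other parameters depending on $d$ in such a way that $\gamma+\kappa=o(\tau\sqrt d)$. Then $J(0,\tau)=(1+o(1))\tau\sqrt{2d}$ and*

$$
\mathbb E\operatorname{err}(\mathcal A,\tau g)=o\big(J(0,\tau)\big). \tag{6.1}
$$

*In contrast, for every noise level $\sigma$,*

$$
\mathbb E\operatorname{err}(\mathtt{ObjG}_\sigma,\tau g)\ge\Big(1-\frac{\tau}{\sqrt{\tau^2+\sigma^2}}-o(1)\Big)J(0,\tau). \tag{6.2}
$$

*Proof.* See Appendix C. $\square$

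For example, take $\kappa=0$, $\epsilon=1/\ln d$, and $\delta=d^{-6}$. Assumption 5.1 then holds with $r=1$ for large $d$. On the inputs $\tau g$ we have the following picture.

- If $\tau\le c\Delta/(\epsilon\sqrt{d\ln N})$, every private mechanism has average error at least $(\frac14-o(1))J(0,\tau)$.
- If $\tau\gg\Delta\ln d/(\epsilon\sqrt d)$, Algorithm 1 has average error $o(J(0,\tau))$.
- As long as $\tau=o(\sigma_{\epsilon,\delta})$, the calibrated mechanism of [22] has average error at least $(1-o(1))J(0,\tau)$.

The first two thresholds differ by a factor $O(\ln^{3/2}d)$. Hence the range of $\tau$ in the first inequality of (5.1) is optimal up to that factor.

The outer comparison in (5.1) also fails beyond the second threshold. To see this, average it over $\theta_0\sim\mathcal N(0,\tau^2I)$. Its left side is then $o(\tau\sqrt d)$, by (6.1) at scale $\sqrt2\tau$. Its right side is $\Omega(\tau\sqrt d)$, by (6.2) with $\sigma=\tau/8$.

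## 7. Conclusion

We bounded the improvement available over Gaussian objective perturbation in terms of a formulation of the feasible set. For the budgets in Section 5 and formulations of bounded order, the noise level in [22] is within logarithmic factors of what any feasible mechanism can match. This includes mechanisms tailored to the set and mechanisms with unlimited computation. One semidefinite block of order $d$ can allow a gain of $\sqrt d$, up to logarithms, on random inputs.

The lower bounds require privacy over the full Euclidean sensitivity ball. They do not cover mechanisms that exploit a smaller set of possible gradient changes, the structure of individual records, or secure aggregation [12]. The example concerns average error. We have not determined whether the worst-case bounds (5.2) and (5.4) need the full factor $\sqrt d$.

## Appendix A. Proof of Theorem 5.3

Write $J=J(\theta_0,\tau)$ and $\theta=\theta_0+\tau g$. Let $\Pi=Z=\mathcal A(\theta)$ and $S:=\mathbb E[g\mid\Pi]$. Take $F_i$, $\Lambda$, and $\bar R$ from Theorem 3.3.

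### A.1. Bounding the posterior mean

There are at most $N^r$ subspaces of the form $F=F_{i_1}+\dots+F_{i_r}$, each of dimension at most $b=rd$. The assumptions give

$$
\alpha=\epsilon\big(1+\tau\sqrt{rd}/\Delta\big)\le2c\sqrt{r/\ln N}\le1.
$$

Let $\mathcal E$ be the event that $\|S_F\|\le\mu=4e^6\alpha$ for all these subspaces. This event is determined by $\Pi$. By Theorem 4.1,

$$
\mathbb P(\mathcal E^c)\le N^r\sqrt{rd}\,\delta/\epsilon\le\beta.
$$

We now use Maurey's sampling argument. Fix $z\ne z_0$, write $v=\tau(z-z_0)=\sum_iv_i$ as in (3.2), and put $s:=\sum_i\|v_i\|$. Let an auxiliary random vector equal $sv_i/\|v_i\|$ with probability $\|v_i\|/s$. Let $V$ be the average of $r$ independent copies of it. Then $\mathbb E_VV=v$, every value of $V$ lies in one of the subspaces $F$, and

$$
\mathbb E_V\|V\|\le\|v\|+s/\sqrt r\le(3+\Lambda/\sqrt r)\bar R(z).
$$

On $\mathcal E$, we therefore have $\langle S,v\rangle\le\mu(3+\Lambda/\sqrt r)\bar R(z)$. The coefficient is at most $8e^6c\,(3+\Lambda/\sqrt{\ln N})$. Since $\Lambda/\sqrt{\ln N}$ is bounded for $N\ge3$, the coefficient is at most $1/2$ when $c$ is small. Thus, on $\mathcal E$,

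$$
\tau\langle S,z-z_0\rangle\le\tfrac12\big(J+R(\theta_0,z)\big)\qquad\text{for all }z\in\mathcal W. \tag{A.1}
$$

### A.2. Taking expectations

Let $\psi(g):=R(\theta,z_0)$, which has mean $J$. We use $R\ge0$, identity (2.2), conditioning on $\Pi$, and (A.1) to obtain

$$
\begin{aligned}
\mathbb E\,R(\theta,Z)&\ge\mathbb E\Big[1_{\mathcal E}\big(\psi+R(\theta_0,Z)-\tau\langle S,Z-z_0\rangle\big)\Big]\\
&\ge\mathbb E[1_{\mathcal E}\psi]-\tfrac12J\,\mathbb P(\mathcal E)\\
&\ge\tfrac12J\,\mathbb P(\mathcal E)-\sqrt{\beta\operatorname{Var}\psi}.
\end{aligned} \tag{A.2}
$$

The last step applies the Cauchy–Schwarz inequality to $\mathbb E[1_{\mathcal E^c}(\psi-J)]$.

The function $\psi$ is Lipschitz, with gradient $\tau(z(\theta)-z_0)$ almost everywhere. The Gaussian Poincaré inequality [6] gives

$$
\operatorname{Var}\psi\le\tau^2\,\mathbb E\|z(\theta)-z_0\|^2.
$$

This is at most $\tau^2D^2$. If $\kappa>0$, it is also at most $2\tau^2J/\kappa$, by (3.1). The arithmetic–geometric mean inequality then gives

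$$
\sqrt{\operatorname{Var}\psi}\le J/4+2\omega(\tau).
$$

Since $\beta\le1/4$, substitution into (A.2) yields $\mathbb E\,R(\theta,Z)\ge J/4-2\sqrt\beta\,\omega(\tau)$. This is the first inequality in (5.1). The second follows from Lemma 2.1, because

$$
J/4\ge J(\theta_0,\tau/4)\ge\operatorname{err}(\mathtt{ObjG}_{\tau/8},\theta_0).
$$

### A.3. The worst-case bound

Take the supremum over $\theta_0$, and use $\sqrt\beta\le1/64$ and $\omega(\tau)\le4J^*(\tau)$. We obtain

$$
\sup_\theta\operatorname{err}(\mathcal A,\theta)\ge\tfrac14J^*(\tau)-\tfrac1{32}\omega(\tau)\ge\tfrac18J^*(\tau).
$$

By Lemma 2.1, $J^*(\tau)/8\ge J^*(\tau/8)\ge\sup_\theta\operatorname{err}(\mathtt{ObjG}_{\tau/16},\theta)$. $\square$

## Appendix B. Proof of Theorem 5.4

Fix $\theta_0$ and draw the inputs as in Theorem 4.2. Then $\sum_p\theta_p=\theta_0+\sqrt P\tau g$, where $g:=P^{-1/2}\sum_pg_p$ is standard Gaussian. Put $S:=\mathbb E[g\mid\Pi]$, and take the subspaces of Theorem 3.3 at the scale $\sqrt P\tau$.

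Apply Theorem 4.2 to each $F_i$ with $b=d$ and $t=10+\ln N$. Here $\alpha\le2c/\ln N$. We obtain an event $\mathcal E$, determined by $\Pi$, on which $\|S_{F_i}\|\le8\mu\sqrt t$ for all $i$. For small $c$, it satisfies

$$
\mathbb P(\mathcal E^c)\le e^{-9}+2PN\sqrt d\,\delta/\epsilon\le e^{-9}+2c\le2^{-12}.
$$

On $\mathcal E$, decomposition (3.2) gives

$$
\sqrt P\tau\langle S,z-z_0\rangle\le8\mu\sqrt t\,\Lambda\bar R(z)\qquad\text{for all }z\in\mathcal W.
$$

Since $\sqrt t\,\Lambda=O(\ln N)$ and $\mu\le8e^6c/\ln N$, the coefficient is at most $1/2$ for small $c$. This is (A.1) at the scale $\sqrt P\tau$.

Sections A.2 and A.3 use only (A.1), the bound on $\mathbb P(\mathcal E^c)$, and the fact that $Z$ and $\mathcal E$ are determined by $\Pi$. They therefore apply with $\beta=2^{-12}$ and give (5.4). $\square$

## Appendix C. Proof of Theorem 6.2

Put $s:=\tau\sqrt{2d}$ and $\theta:=\tau g$. Since $\|Z\|\le1$ on $\mathcal W$, both $R$ and $J$ differ by at most $\kappa/2=o(s)$ from their values at $\kappa=0$. It therefore suffices to evaluate both mechanisms on the linear objective.

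Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $\theta/s$. We use the following standard facts about the Gaussian orthogonal ensemble [2, Chapter 2]. The empirical distribution of the $x_i$ converges weakly, in probability, to the density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$. Also $x_1\to1$ and $x_d\to-1$ in probability, and hence in $L^2$ by Gaussian concentration. In particular, $J(0,\tau)=(1+o(1))s$.

### C.1. Upper bound for Algorithm 1

Since $(\lambda I-\theta)v=\xi$, the gap of the output satisfies

$$
\lambda_{\max}(\theta)-\frac{v^\top\theta v}{\|v\|^2}\le|\lambda_{\max}(\theta)-\lambda|+\frac{\|\xi\|}{\|v\|}. \tag{C.1}
$$

Because $\gamma=o(s)$, the first term is $o(s)$ in probability, and $\lambda/s\to1$ in probability.

Fix $a>0$, and let $\xi_i$ be the coordinates of $\xi$ in an eigenbasis of $\theta$. They are standard Gaussian variables, independent of each other and of $\theta$. With probability tending to one,

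$$
\frac{s^2\|v\|^2}{d}\ge\frac1d\sum_{i=1}^d\frac{\xi_i^2}{(a+|1-x_i|)^2}.
$$

The right side converges in probability to

$$
\frac2\pi\int_{-1}^1\frac{\sqrt{1-x^2}}{(a+1-x)^2}\,dx,
$$

and this integral tends to infinity as $a\downarrow0$. Since $\|\xi\|^2/d\to1$, the second term of (C.1) is also $o(s)$ in probability.

The gap divided by $s$ lies between zero and $x_1-x_d$, so it is uniformly integrable. This proves (6.1).

### C.2. Lower bound for objective perturbation

The output $Z$ of $\mathtt{ObjG}_\sigma$ is a function of $\theta+\sigma g'$, where $g'$ is an independent standard Gaussian vector. The conditional mean of $\theta$ given this observation has the law of $\tau^2(\tau^2+\sigma^2)^{-1/2}g$. Hence

$$
\mathbb E\langle\theta,Z\rangle\le\frac{\tau}{\sqrt{\tau^2+\sigma^2}}\,\mathbb E\lambda_{\max}(\theta).
$$

Subtracting this from $\mathbb E\lambda_{\max}(\theta)=(1+o(1))s$ proves (6.2). $\square$
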